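# Sharp Asymptotics for Random Forest Based Difference Quotients with One Regressor, With or Without Honesty

Claude

*Autonomous unpublished manuscript*

## Abstract

We study derivative estimates formed from weighted difference quotients of random forest predictions, at an interior point of a model with one uniformly distributed regressor. Trees have leaves of bounded size and use subsamples of size $s$ drawn without replacement. Any local linear correction carries a ridge penalty of at least $1/s$. The splitting rule may be any honest rule. If the conditional law of the response is Lipschitz in a weighted total variation norm, it may also be any rank-based rule, such as greedy CART without sample splitting. Given enough trees and large enough subsamples, we show that the quotients and their smoothed version attain the minimax rates. When also $s/n\to0$, we obtain their leading bias, their variance and a normal limit. The bias added by the forest is bounded at its exact worst-case order in both classes of rules. The results correct the variance bound of Dang (2021) and extend that theory beyond honest forests.

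**Keywords:** derivative estimation, random forests, CART, minimax rates

## 1 Introduction

A marginal effect is the derivative of a regression function. A random forest (Breiman, 2001) is a step function, so an economist who wants marginal effects from a fitted forest has to take differences of its predictions. Reporting them requires a rate of convergence and a standard error.

Liu and De Brabanter (2020) analyze a weighted average of $k$ symmetric difference quotients of the responses under a random design. Its variance is asymptotically $\frac32\sigma^2n^2/k^3$. Dang (2021) replaces the responses by predictions from the local linear forest of Friedberg et al. (2018). For honest, regular trees with subsample size $n^\beta$ and $\beta$ close to one, Theorem 1 of Dang (2021) states a bias of order $k/n$ and a variance of order $n^{1+\beta}/k^3$. Its proof treats predictions at different design points as uncorrelated and discards the bias of the forest. We show that these terms cannot be ignored.

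Related results for trees mostly separate the splits from the responses being averaged. Wycoff (2025) gives a rate for tree based gradients when the splits ignore the responses. Minimax rates for the regression function are known for Mondrian forests (Cattaneo et al., 2023) and for honest forests with balanced splits (Zhang et al., 2024). Lin and Han (2022) treat averages of honest forest predictions. These papers allow several regressors.

Less is known about the CART rule of Breiman et al. (1984) with small leaves. The consistency theorem of Scornet et al. (2015) for fully grown trees needs an extra condition on the dependence between errors and partitions. Chetverikov et al. (2026) prove that, already with one regressor, the bootstrap forest with fixed node size is inconsistent and can be asymptotically biased.

We work in the setting of Dang's theorems: one uniform regressor, an interior point, and subsampled trees with bounded leaves. Under Assumptions 1 and 2 below, and the stated conditions on the tuning parameters, we prove the following.

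1. **Honesty can be dropped.** The theory covers every rank-based rule, including unmodified CART, under a Lipschitz condition on the law of the response. Balanced or random splits are never required.
2. **The variance has exact order $n^2/k^3$, and the limit is normal.** This holds when $s/n\to0$ and the forest's bias and Monte Carlo error are negligible. The constant is $\frac32\sigma^2$ for rank-based rules and at least that for honest rules. The bound in Dang (2021) is therefore too small by a factor of order $n^{1-\beta}$.
3. **The forest adds a bias of order $n/(sk)$ for honest rules and $n^2/(sk^2)$ for rank-based rules.** Examples attain both orders.
4. **Smoothing gives the minimax rate at every odd polynomial degree**, for suitable $s$. Smoothing the predictions directly does the same for derivatives of every order.

We know of no published minimax rate or limit law for derivatives computed from CART forests with bounded leaves. The main idea is that a rank-based rule learns about the spacings between design points only through the responses, which say little about them. An exact summation by parts shows that the adaptivity of a tree affects its integral only through differences of neighboring spacings and two end terms. We combine this with the U-statistic view of forests due to Mentch and Hooker (2016) and Wager and Athey (2018). The general idea of plugging an undersmoothed estimator into a linear functional is classical; see Bickel and Ritov (2003).

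Section 2 treats the first derivative, Section 3 treats higher derivatives, and Section 4 concludes. Proofs are in the appendices.

## 2 First Order Derivative Estimation

Let $(U_j,Y_j)$, $j=1,\dots,n$, be independent copies of $(U,Y)$, where
$$Y=r(U)+e,\qquad U\sim\mathcal U(0,1),\qquad \mathbb E[e|U]=0 .$$
A regressor $X$ with a known continuous distribution function $F$ is covered by taking $U=F(X)$. Let $P_v$ be the law of $Y$ given $U=v$, with variance $\sigma^2(v)$. Write $\mathbb U=(U_1,\dots,U_n)$, and let $x_1<\dots<x_n$ be the sorted design points.

**Assumption 1.** *The function $r$ is Lipschitz, $\sigma^2$ is continuous and positive on $[0,1]$, and $\sup_v\int|y|^{2+\delta}P_v(dy)<\infty$ for some $\delta>0$.*

### 2.1 Forest Based Weighted Difference Quotients

A tree is grown from an independent random seed and an ordered subsample of $\bar s$ observations, drawn uniformly without replacement. The first $s$ of these form the *estimation sample*. The tree partitions $[0,1]$ into intervals called leaves. Let $L(v)$ be the leaf containing $v$, and $N(v)$ the number of estimation points in it.

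The forest has $B$ trees, grown by the same rule and independent given the data. The weight $\alpha_j(v)$ is the average over trees of $\mathbf 1\{j\text{ is in the estimation sample},\,U_j\in L(v)\}/N(v)$. For $B=\infty$, the average is the expectation given the data. The prediction $\widehat r(v)$ is the intercept $\delta_0$ in the minimizer of
$$\sum_j\alpha_j(v)\{Y_j-\delta_0-\delta_1(U_j-v)\}^2+\lambda\delta_1^2 .\tag{1}$$
The value $\lambda=\infty$ gives the ordinary forest $\sum_j\alpha_j(v)Y_j$.

Put $\Delta_{il}=x_{i+l}-x_{i-l}$ and $q_i=\sum_{l=1}^k\Delta_{il}^2$. The noisy derivative estimator is
$$\widehat Y^{(1)}_i=\sum_{l=1}^k\frac{\Delta_{il}^2}{q_i}\,\frac{\widehat r(x_{i+l})-\widehat r(x_{i-l})}{\Delta_{il}},\qquad k<i\le n-k.\tag{2}$$
These are the weights of Liu and De Brabanter (2020). Dang (2021) starts from variance-adjusted weights, but reduces to (2) both in the proof of his Theorem 1 and in his simulations.

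**Assumption 2.** *Each leaf contains between $1$ and $m$ estimation points, with $m$ fixed. Moreover $s\to\infty$, $s\le\bar s\le\min(3s,n)$, $B\ge n/s$ and $1/s\le\lambda\le\infty$. One of the following holds.*

**(H)** *Honest rule. The partition does not use the responses of the estimation sample.*

**(R)** *Rank-based rule. Here $\bar s=s$. The choice of which gaps between consecutive subsample points to cut depends only on the seed and on the subsample responses, listed in increasing order of the regressor. Cuts are at midpoints. In addition,*
$$\int(1+y^2)\,|P_v-P_{v'}|(dy)\le C|v-v'|\qquad\text{for all }v,v'\in[0,1].\tag{3}$$

The honest trees of Friedberg et al. (2018) satisfy (H). CART is rank-based, because its criterion depends only on the ordered responses in a node. Condition (3) holds, for Lipschitz $r$, if $Y$ is binary or if $e$ is independent of $U$ and is normal, Laplace or uniform.

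The rule may change with $n$, and the constants in $\lesssim$ and $O_p$ never depend on it. We write $\|R\|=(\mathbb ER^2)^{1/2}$ and $\|R\|_{\mathbb U}=(\mathbb E[R^2|\mathbb U])^{1/2}$. Expectations include the randomness of the forest.

Under (H), label the estimation sample $1,\dots,s$ and define
$$\Phi(z,v)=\sum_{j=1}^s\mathbb E\Big[\frac{\mathbf 1\{z\in L(U_j)\}}{N(U_j)}\Big|U_j=v\Big],\qquad(\Phi a)(v)=\int_0^1a(z)\Phi(z,v)\,dz .$$
Under (R), set $\Phi a=a$. Finally, let
$$\widehat g=\widehat r-r,\qquad\varepsilon_0=(s/n)^{1/4}+s^{-1/5}+\{n/(Bs)\}^{1/2}.$$

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and fix $\eta>0$. For $1/s\le\ell\le1$ and every interval $I\subset[\eta,1-\eta]$ of length at most $\ell$,*
$$\Big\|\frac1n\sum_j\mathbf 1_I(U_j)\widehat g(U_j)-\frac1n\sum_j(\Phi\mathbf 1_I)(U_j)e_j\Big\|\lesssim(\varepsilon_0+\sqrt\ell)\sqrt{\frac\ell n}+\begin{cases}\ell/s&\text{under (H)},\\ 1/s&\text{under (R)}.\end{cases}\tag{4}$$
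The proof is in Appendix A.

### 2.2 Asymptotic Properties of the Noisy Derivative Estimator

Fix $u\in(0,1)$. For a bandwidth $h$ and a derivative order $\nu\ge0$, define
$$\varepsilon=\varepsilon_0+\sqrt h,\qquad\tau=(nh^{2\nu+1})^{-1/2},\qquad\rho=\begin{cases}s^{-1}h^{-\nu}&\text{under (H)},\\ s^{-1}h^{-\nu-1}&\text{under (R)}.\end{cases}\tag{5}$$
The sequence $\varepsilon$ is bounded. It tends to zero when $h\to0$, $s/n\to0$ and $Bs/n\to\infty$. The condition $\rho=O(\tau)$ means $s\gtrsim\sqrt{nh}$ under (H) and $s\gtrsim\sqrt{n/h}$ under (R).

Let $A_n$ be nonrandom functions that vanish outside $(-2,2)$, have uniformly bounded variation, and satisfy $\int A_n^2\to V>0$. Put $a(v)=A_n((v-u)/h)$. We say that weights $b_j=b_j(\mathbb U)$ have *profile* $A_n$ if, for some $M_n=O_p(1)$ and with probability tending to one, all $j$ satisfy
$$|nh^{\nu+1}b_j-a(U_j)|\le\frac{M_n}{\sqrt{nh}}\mathbf 1\{|U_j-u|\le2h\}+M_n\mathbf 1\Big\{\big||U_j-u|-h\big|\le M_n\sqrt{h/n}\Big\}.\tag{6}$$

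**Lemma 1.** *Suppose Assumptions 1 and 2 hold, $h\to0$, $sh\to\infty$, and the weights have profile $A_n$. Then*
$$\sum_jb_j\widehat g(U_j)=T_0+R,\qquad T_0=\frac1{nh^{\nu+1}}\sum_j(\Phi a)(U_j)e_j,\qquad\|R\|_{\mathbb U}=O_p(\varepsilon\tau+\rho).$$
*With $\kappa_n=\int(\Phi a)^2/\int a^2$, we have $\operatorname{Var}[T_0|\mathbb U]=\kappa_n\sigma^2(u)V\tau^2\{1+o_p(1)\}$ and $T_0/\operatorname{Var}[T_0|\mathbb U]^{1/2}\Rightarrow N(0,1)$. Under (R), $\kappa_n=1$. Under (H), $1-o(1)\le\kappa_n\le C$.*

The proof is in Appendix B.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $r$ is twice continuously differentiable. Take $\nu=1$ and $h=k/n$ in (5), with $h\to0$ and $sh\to\infty$. Let $x_i$ be the largest design point below $u$, and measure bias relative to $r^{(1)}(x_i)$.*

*(a) We have $\operatorname{Var}[\widehat Y^{(1)}_i|\mathbb U]=O_p(n^2/k^3+\rho^2)$ and*
$$\big|\operatorname{Bias}[\widehat Y^{(1)}_i|\mathbb U]\big|\le\sup|r^{(2)}|\,\frac{3k}{8n}\{1+o_p(1)\}+O_p(\varepsilon\tau+\rho).$$

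*(b) If $r$ is three times continuously differentiable, then*
$$\operatorname{Bias}[\widehat Y^{(1)}_i|\mathbb U]=\{r^{(3)}(u)+o_p(1)\}\frac{k^2}{10n^2}+O_p(\varepsilon\tau+\rho).$$

*(c) If $s/n\to0$, $Bs/n\to\infty$ and $\rho=o(\tau)$, then, with $\kappa_n$ as in Lemma 1,*
$$\operatorname{Var}[\widehat Y^{(1)}_i|\mathbb U]=\kappa_n\frac{3\sigma^2(u)n^2}{2k^3}\{1+o_p(1)\},\qquad\frac{\widehat Y^{(1)}_i-\mathbb E[\widehat Y^{(1)}_i|\mathbb U]}{\operatorname{Var}[\widehat Y^{(1)}_i|\mathbb U]^{1/2}}\Rightarrow N(0,1).$$

The proof is in Appendix C. The next statement follows by substitution, since $x_i-u=O_p(1/n)$.

**Corollary 1.** *Work in the setting of Theorem 1.*

*(a) Let $r$ have $\alpha\in\{2,3\}$ continuous derivatives and let $k\asymp n^{2\alpha/(2\alpha+1)}$. If*
$$s\gtrsim n^{\alpha/(2\alpha+1)}\ \text{ under (H)},\qquad s\gtrsim n^{(\alpha+1)/(2\alpha+1)}\ \text{ under (R)},\tag{7}$$
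*then $\widehat Y^{(1)}_i-r^{(1)}(u)=O_p(n^{-(\alpha-1)/(2\alpha+1)})$.*

*(b) Assume (R), the conditions of Theorem 1(b) and (c), and $k=o(n^{6/7})$. If $\widehat\sigma$ is consistent for $\sigma(u)$, then $\widehat Y^{(1)}_i\pm z\,\widehat\sigma\sqrt{3n^2/(2k^3)}$ covers $r^{(1)}(u)$ with limiting probability $P(|N(0,1)|\le z)$.*

With normal errors, no estimator of $r^{(\nu)}(u)$ converges faster than $n^{-(\alpha-\nu)/(2\alpha+1)}$ uniformly over functions of smoothness $\alpha$ (Stone, 1980). The rates in part (a) are therefore optimal. They also hold when $s$ is proportional to $n$.

**Remark 1.** Take an honest forest with $B=\infty$, $s=n^\beta$, $1/2<\beta<1$ and $\sqrt n\le k=o(n)$. By Theorem 1(c), the variance of (2) exceeds the bound in equation (10) of Dang (2021) by a factor of order $n^{1-\beta}$. In this range the forest does not reduce the first order variance of the raw quotients.

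The next result shows that the order of $\rho$ cannot be improved within either class of rules.

**Proposition 2.** *In the setting of Theorem 1, let $\lambda=\infty$ and let $e$ be standard normal and independent of $U$.*

*(a) For $r(v)=v$, there is an honest rule with $m=1$ such that*
$$\operatorname{Bias}[\widehat Y^{(1)}_i|\mathbb U]=\frac{3+o(1)}{2sh}+O_p(\tau).$$

*(b) For $r=0$ and $sh^2/\log s\to\infty$, there is a rank-based rule with $m=2$ such that*
$$\operatorname{Bias}[\widehat Y^{(1)}_i|\mathbb U]=-\frac{3+o(1)}{8\sqrt\pi\,sh^2}+O_p(\tau).$$

The proof is in Appendix D. For the choices of $k$ in Corollary 1(a), it follows that neither exponent in (7) can be lowered over the whole class. A particular rule may do better.

### 2.3 Smoothing Weighted Difference Quotients

From now on $h$ is a separate bandwidth. Let $K$ be a symmetric density supported on $[-1,1]$ whose derivative is Lipschitz on $\mathbb R$. For a degree $p$, put
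$$\mathbf z(t)=(1,t,\dots,t^p)^\top,\qquad\mathbf S=\int\mathbf z\mathbf z^\top K,\qquad K^*_\nu(t)=\boldsymbol\epsilon_{\nu+1}^\top\mathbf S^{-1}\mathbf z(t)K(t),$$
where $\boldsymbol\epsilon_{\nu+1}$ is a coordinate vector. The $K_\nu^*$ are the equivalent kernels of Fan and Gijbels (1996). As in Dang (2021), the smoothed estimator $\widehat r^{(1)}(u)$ is the intercept of the degree $p$ local polynomial regression of $\widehat Y_i^{(1)}$ on $x_i$ at $u$, with kernel $K$ and bandwidth $h$.

### 2.4 Asymptotic Properties of the Smoothed Derivative Estimator

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $p$ is odd, and $r$ has $p+2$ continuous derivatives. Take $\nu=1$ in (5). Assume $h\le n^{-c}$ for some $c>0$, $n^{3/4}\le k=o(nh)$, and $\rho=O(\tau)$. Under (R), assume also*
$$\frac{sk^4}{n^4h^3\log^6n}\to\infty.\tag{8}$$
*Then $\operatorname{Var}[\widehat r^{(1)}(u)|\mathbb U]=O_p(\tau^2)$ and*
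$$\operatorname{Bias}[\widehat r^{(1)}(u)|\mathbb U]=\frac{h^{p+1}r^{(p+2)}(u)}{(p+1)!}\int t^{p+1}K_0^*(t)\,dt+\frac{r^{(3)}(u)k^2}{10n^2}+o_p\Big(h^{p+1}+\frac{k^2}{n^2}+\tau\Big)+O_p(\varepsilon\tau+\rho).$$
*If moreover $\varepsilon\to0$ and $\rho=o(\tau)$, then, with $\kappa_n$ as in Lemma 1,*
$$\operatorname{Var}[\widehat r^{(1)}(u)|\mathbb U]=\frac{\kappa_n\sigma^2(u)}{nh^3}\int\{K_0^{*\prime}(t)\}^2dt\,\{1+o_p(1)\},$$
*and the estimator, standardized by its conditional mean and variance, converges in law to $N(0,1)$.*

The proof is in Appendix E. Substitution gives the following rate.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $p$ is odd, and $r$ has $p+2$ continuous derivatives. Take $h\asymp n^{-1/(2p+5)}$, $k=\lfloor nh^{(p+1)/2}/\log n\rfloor$ and $s\ge n^\beta$. Let $\beta\ge1/2$ under (H), and $\beta>\max(p+3,2p-1)/(2p+5)$ under (R). Then*
$$\widehat r^{(1)}(u)-r^{(1)}(u)=O_p\big(n^{-(p+1)/(2p+5)}\big).$$

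This is the minimax rate for smoothness $p+2$. For local cubic smoothing of a CART forest, it requires $\beta>6/11$. Optimizing the bounds stated in Theorem 2 of Dang (2021) gives the exponent $(3-\beta)(p+1)/(5p+6)$. Our exponent is larger whenever $p(2\beta-1)>9-5\beta$. Under the reverse inequality, that exponent exceeds Stone's bound and cannot hold uniformly.

## 3 Higher Order Derivatives

Let $\widetilde r^{(\nu)}(u)$ be $\nu!$ times the coefficient of $(U_j-u)^\nu$ in the degree $p$ local polynomial regression of $\widehat r(U_j)$ on $U_j$, with kernel $K$ and bandwidth $h$. For $\nu=1$, Dang (2021, Appendix K) examines this estimator by simulation.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $r$ is Hölder of order $\alpha$, where $\max(\nu,1)<\alpha\le p+1$. If $h\to0$ and $sh\to\infty$, then*
$$\widetilde r^{(\nu)}(u)-r^{(\nu)}(u)=O_p(h^{\alpha-\nu}+\tau+\rho).$$
*For $h\asymp n^{-1/(2\alpha+1)}$ and $s$ as in (7), this is the minimax rate $n^{-(\alpha-\nu)/(2\alpha+1)}$. If instead $\varepsilon\to0$ and $h^{\alpha-\nu}+\rho=o(\tau)$, then*
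$$\frac{\widetilde r^{(\nu)}(u)-r^{(\nu)}(u)}{\tau\sqrt{\kappa_n}}\Rightarrow N\Big(0,\ \sigma^2(u)(\nu!)^2\int K_\nu^{*2}\Big).$$

The proof is in Appendix F.

## 4 Conclusion

With one uniform regressor, suitably tuned subsampled forests with bounded leaves give rate-optimal marginal effects at interior points. For rank-based rules such as CART, under (3) and the conditions of Theorem 1(c), the standard error is the same as for raw difference quotients and no sample splitting is needed. Our results do not cover several regressors, boundary points, an estimated design distribution, bootstrap resampling, or the unpenalized fit $\lambda=0$. When $s$ is proportional to $n$, we obtain rates but no limit law.

## A Proof of Proposition 1

For one tree, let $g(v)$ be the mean estimation response in $L(v)$ minus $r(v)$. Put $\mu(v)=\mathbb Eg(v)$ and $\bar g=\mathbb E[g|\text{data}]$. Thus $\bar g=\widehat g$ when $B=\lambda=\infty$.

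**Step 1: two tools.** Let $\Lambda(v)$ be the set of $z$ such that at most $m$ estimation points lie strictly between $z$ and $v$. This interval contains $L(v)$, contains at most $2m+3$ estimation points, and does not depend on any response. Since $P(\operatorname{Bin}(s-2,d)\le m)\le2^m(1-d/2)^{s-2}$, for each fixed $b>0$ we have
$$P(z\in\Lambda(v))\lesssim e^{-s|z-v|/2},\qquad\mathbb E|\Lambda(v)|^b\lesssim s^{-b}.\tag{9}$$
These bounds remain true given the positions of any two observations. Bounding a leaf mean by the sum of $|Y_j|$ over the estimation points in $\Lambda(v)$ shows that $g(v)$ has bounded second moment given $\mathbb U$ and the subsample indices.

Next, let $T$ be a function of one subsample and its seed. Then $\bar T=\mathbb E[T|\text{data}]$ is a U-statistic of order $\bar s$. Define
$$\psi_T(v,y)=\sum_{j\le\bar s}\big\{\mathbb E[T\mid j\text{th subsample observation}=(v,y)]-\mathbb ET\big\}.$$
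In the decomposition of Hoeffding (1948), the variance of the terms of order $c$ in the symmetrized kernel is multiplied by $\binom{\bar s}{c}/\binom nc\le(\bar s/n)^c$. Hence
$$\|\bar T-\mathbb ET\|\le\sqrt{\bar s/n}\,\|T\|,\qquad\Big\|\bar T-\mathbb ET-\frac1n\sum_j\psi_T(U_j,Y_j)\Big\|\le\frac{\bar s}n\|T\|.\tag{10}$$

In Steps 2 and 3 we prove (4) with $\int_I\bar g$ in place of the first sample average. We also prove that, for $v\in[\eta,1-\eta]$,
$$\Big\|\int_Ig\Big\|^2\lesssim\frac\ell s,\qquad\Big\|\sum_{j\in\text{subsample}}\mathbf 1_I(U_j)g(U_j)\Big\|^2\lesssim s\ell,\qquad|\mu(v)|\lesssim\begin{cases}s^{-1}&\text{(H)},\\ s^{-1/5}&\text{(R)}.\end{cases}\tag{11}$$

**Step 2: honest rules.** Here $g(v)$ is the mean error in $L(v)$ plus a term bounded by $C|\Lambda(v)|$. Given the design, the seed and the other subsample responses, the estimation errors are independent and centered. So $|\mu|\lesssim1/s$. Also,
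$$\int_Ig=T+R,\qquad T=\sum_{j\le s}\frac{|L(U_j)\cap I|}{N(U_j)}e_j,\qquad\|R\|\lesssim\frac\ell s .$$
We have $\mathbb ET=0$ and $\|T\|^2\lesssim\mathbb E\sum_L|L\cap I|^2\le\int_I\mathbb E|\Lambda|\lesssim\ell/s$. Moreover $\psi_T(v,y)=(\Phi\mathbf 1_I)(v)\{y-r(v)\}$. Thus (10) gives the integrated form of (4).

In the second bound of (11), the error part has second moment at most
$$C\sum_{j,j'\le\bar s}P(U_j\in I,\ U_{j'}\in\Lambda(U_j))\lesssim s\ell .$$
The remaining part has second moment at most $C\bar s\sum_{j\le\bar s}\mathbb E[\mathbf 1_I(U_j)|\Lambda(U_j)|^2]\lesssim\ell$.

**Step 3: rank-based rules.** Let $X_1<\dots<X_s$ be the sorted subsample points, with $X_0=0$ and $X_{s+1}=1$. Write $Y_{[t]}$ and $e_{[t]}$ for their responses and errors. Let $w_t$ be the leaf mean at $X_t$ minus $Y_{[t]}$, and put
$$Z_t=\sum_{j\le t}w_j,\qquad H_t=\tfrac12(Z_{t-1}+Z_t).$$
These are functions of the seed and of $(Y_{[1]},\dots,Y_{[s]})$ only. The $w_j$ sum to zero on each leaf, so
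$$|Z_t|\le\sum_{|j-t|<m}|Y_{[j]}|.\tag{12}$$

*(i) Smoothness in the design.* Suppose $|F(y_1,\dots,y_s)|\le C\prod_{j\in\mathcal J}(1+y_j^2)$, where $\mathcal J$ has bounded size. Let $f(v_1,\dots,v_s)=\int F\,d(P_{v_1}\otimes\dots\otimes P_{v_s})$. Replace one or two factors by signed measures $P_{v_t}-P_{v_t'}$ and apply (3). This shows that:

- $f$ is bounded;
- changing coordinate $t$ changes $f$ by at most $C|v_t-v_t'|$;
- the mixed difference in coordinates $t\ne t'$ is at most $C|v_t-v'_t||v_{t'}-v'_{t'}|$.

The constants do not depend on $s$. By (12), these statements apply to the conditional means of $Z_t$, $H_t$ and $H_tH_{t'}$ given $X=(X_1,\dots,X_s)$.

*(ii) Summation by parts.* Let $I$ have endpoints $z_1<z_2$, and let $\mathcal T=\{t:X_t\in I\}=\{t_1,\dots,t_2\}$. For $t\in\mathcal T$, define
$$G_t^-=X_t-\max(X_{t-1},z_1),\qquad G_t^+=\min(X_{t+1},z_2)-X_t,$$
$$\Gamma_t=G_t^-+G_t^+,\qquad\xi_t=G_t^--G_t^+ .$$
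For other $t$, set $\Gamma_t=\xi_t=0$. Then $Q=\sum_t\Gamma_t^2\le4\int_I|\Lambda|$, so $\|Q\|\lesssim\ell/s$. This also holds given one observation.

Because cuts are at midpoints, $g(v)=w_t+e_{[t]}+r(X_t)-r(v)$, where $X_t$ is the subsample point nearest to $v$. Since $G_t^+=G_{t+1}^-$ for $t_1\le t<t_2$,
$$\tfrac12\sum_t\Gamma_tw_t=\sum_t\xi_tH_t+G^+_{t_2}Z_{t_2}-G^-_{t_1}Z_{t_1-1}.$$
The two end gaps, or all of $I$ if $\mathcal T$ is empty, have total length at most $|\Lambda(z_1)|+|\Lambda(z_2)|$. On the other gaps, the terms $r(X_t)-r(v)$ contribute at most $CQ$ to the integral. By (9) and (12),
$$\int_Ig=D_0+D_1+R,\qquad D_0=\tfrac12\sum_t\Gamma_te_{[t]},\qquad D_1=\sum_t\xi_tH_t,\qquad\|R\|\lesssim\frac1s.\tag{13}$$

*(iii) Moments.* Clearly $\mathbb ED_0=0$ and $\|D_0\|^2\lesssim\mathbb EQ\lesssim\ell/s$.

Given the other points and the event $t\in\mathcal T$, the point $X_t$ is uniform on an interval of length $\Gamma_t$, and $\xi_t$ is twice its signed distance from the center. In $\mathbb E[\xi_tH_t]$ we may therefore subtract from $\mathbb E[H_t|X]$ its value with $X_t$ moved to that center. By (i),
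$$|\mathbb E\xi_tH_t|\lesssim\mathbb E\Gamma_t^2.\tag{14}$$
If $|t-t'|\ge2$, then $X_t$ and $X_{t'}$ are conditionally independent given the other points and the event $t,t'\in\mathcal T$. Subtracting in both coordinates gives $|\mathbb E\xi_t\xi_{t'}H_tH_{t'}|\lesssim\mathbb E\Gamma_t^2\Gamma_{t'}^2$. If $|t-t'|\le1$, the same expectation is at most $C\,\mathbb E(\Gamma_t^2+\Gamma_{t'}^2)$. Therefore
$$|\mathbb ED_1|\lesssim\ell/s,\qquad\|D_1\|^2\lesssim\mathbb EQ+\mathbb EQ^2\lesssim\ell/s.\tag{15}$$
This proves the first bound of (11). The second follows from $\sum_{t\in\mathcal T}g(X_t)=\sum_{t\in\mathcal T}e_{[t]}+Z_{t_2}-Z_{t_1-1}$.

*(iv) Projections.* Condition on the first subsample observation being $(v,y)$, and let $t^*$ be its rank. For $v\in I$, put $d_-=v-z_1$ and $d_+=z_2-v$. Then $\mathbb EG^\pm_{t^*}=\int_0^{d_\pm}(1-z)^{s-1}dz$, so
$$\psi_{D_0}(v,y)=\mathbf 1_I(v)\{y-r(v)\}\big\{1-\tfrac12(1-d_-)^s-\tfrac12(1-d_+)^s\big\}.$$
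It follows that $\|\psi_{D_0}(U,Y)-\mathbf 1_I(U)e\|^2\lesssim1/s$.

Let $N_\pm\sim\operatorname{Bin}(s-1,d_\pm)$ count the other points of $I$ on each side of $v$. Any numbers $G_0,\dots,G_N$ with sum $d$ satisfy
$$G_N=\frac d{N+1}+\sum_{j=1}^N\frac j{N+1}(G_j-G_{j-1}).$$
Applying this to the gaps on each side of $v$ gives
$$\xi_{t^*}=\frac{d_-}{N_-+1}-\frac{d_+}{N_++1}+\sum_{t\ne t^*}c_t\xi_t,$$
where $|c_t|\le1$ and $c_t$ depends only on $(t^*,t_1,t_2)$. For $v\notin I$ we have $\xi_{t^*}=0$ and set $c_t=0$.

Given $t^*$, the argument for (14) applies to $\xi_t(H_t+c_tH_{t^*})$ for each $t\ne t^*$. Indeed, moving $X_t$ within its interval leaves $c_t$ unchanged, and fixing $Y_{[t^*]}=y$ multiplies the constants in (i) by at most $C(1+|y|)$. These terms contribute at most $C(1+|y|)\ell/s$ to the conditional mean of $D_1$.

For $N\sim\operatorname{Bin}(s-1,d)$, we have $\mathbb E(N+1-sd)^2\le1+sd$ and $\mathbb E(N+1)^{-2}\le\min\{1,2(sd)^{-2}\}$. By Cauchy–Schwarz, $\mathbb E|d/(N+1)-1/s|\lesssim s^{-1}(1+sd)^{-1/2}$. Consequently
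$$|\psi_{D_1}(v,y)|\lesssim(1+|y|)\Big\{\ell+\mathbf 1_I(v)\sum_\pm(1+sd_\pm)^{-1/2}\Big\},$$
and $\|\psi_{D_1}(U,Y)\|^2\lesssim\ell^2+s^{-1}\log(1+s\ell)$. Combining (10), (13) and (15),
$$\Big\|\int_I\bar g-\frac1n\sum_j\mathbf 1_I(U_j)e_j\Big\|^2\lesssim\frac1{s^2}+\frac{s\ell}{n^2}+\frac{\ell^2}n+\frac{1+\log(1+s\ell)}{ns}.$$
The last term is at most $2\sqrt{s\ell}/(ns)\le s^{-2}+s\ell/n^2$. This is the integrated form of (4).

*(v) Pointwise mean.* Let $f_t(X)=\mathbb E[Z_t|X]$, and let $t(v)$ be the rank of the point nearest to $v$. Then $\mu(v)=\mathbb E[f_{t(v)}(X)-f_{t(v)-1}(X)]+O(1/s)$.

Take $d=s^{-3/5}$, and let $N$ count the subsample points in $[v-d,v+d]$. Form $X^\circ$ by moving all of these points to $v$. By (i), $|f_t(X)-f_t(X^\circ)|\le CNd$ for every $t$. Given $X^\circ$ with $N\ge1$, each of the $N-1$ farther points in this window lies to the left of $v$ independently with probability $1/2$. So $t(v)$ is a constant plus a $\operatorname{Bin}(N-1,1/2)$ variable.

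This law is unimodal, with largest probability $O(N^{-1/2})$. The $f_t(X^\circ)$ are bounded, so summation by parts gives
$$|\mu(v)|\lesssim sd^2+\mathbb E(N+1)^{-1/2}+s^{-1}\lesssim s^{-1/5}.$$

**Step 4: from integrals to sample averages.** Let $\mathbb Gf=n^{-1}\sum_j\{\mathbf 1_I(U_j)f(U_j)-\int_If\}$. Draw $M=\lfloor(n/\bar s)^{1/2}\rfloor$ disjoint subsamples at random and grow trees with independent seeds. Let $\tilde g$ be the average of their errors $g_1,\dots,g_M$. Then $\mathbb E[\tilde g|\text{data}]=\bar g$, so $\|\mathbb G\bar g\|\le\|\mathbb G\tilde g\|$.

Given the index sets, the trees are independent. Hence $\mathbb E\tilde g(v)^2\lesssim M^{-1}+s^{-2/5}$ on $I$. Split the terms of $\mathbb G\tilde g$ into three groups.

- Observations outside all the subsamples are independent of $\tilde g$. They contribute at most $C\sqrt{\ell/n}\,(M^{-1/2}+s^{-1/5})$ in norm.
- For each $g_b$, observations in the other subsamples are independent of $g_b$. They contribute at most $C\sqrt{M\bar s\ell}/n$.
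- For each $g_b$, its own observations contribute at most $C\sqrt{s\ell}/n$, by (11).

Thus $\|\mathbb G\bar g\|\lesssim\varepsilon_0\sqrt{\ell/n}$, which proves (4) for $B=\lambda=\infty$.

**Step 5: finite $B$ and $\lambda$.** The same splitting with one tree, together with (11), gives $\|n^{-1}\sum_j\mathbf 1_I(U_j)g(U_j)\|^2\lesssim\ell/s$. Trees are independent given the data. Using $B$ of them therefore adds an error of norm at most $C\sqrt{\ell/(Bs)}\le C\varepsilon_0\sqrt{\ell/n}$.

Solving (1) and applying Cauchy–Schwarz,
$$\Big|\widehat r(v)-\sum_j\alpha_j(v)Y_j\Big|\le\frac1\lambda\Big\{\sum_j\alpha_j(v)(U_j-v)^2\Big\}\Big\{\sum_j\alpha_j(v)Y_j^2\Big\}^{1/2}.$$
The first sum on the right is at most the average of $|\Lambda(v)|^2$ over the trees. The second has bounded mean given $\mathbb U$ and the subsample indices. By (9), the difference at $v=U_j$ has second moment at most $C\lambda^{-2}s^{-4}\le Cs^{-2}$, given $U_j$ and any one other position. Expanding the square of the sample average shows that its norm is at most $C\ell/s$. This completes the proof. $\square$

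**Two further bounds.** Let $v\in[\eta,1-\eta]$ and condition on $U_j=v$. The trees containing observation $j$ have total weight $\bar s/n$ in $\bar g(U_j)$. The others form a U-statistic in the remaining observations, with mean $\mu(v)$ and variance $O(s/n)$. Since $1/B\le s/n$, (11) and Step 5 give
$$\mathbb E[\widehat g(U_j)^2|U_j=v]\lesssim\frac sn+\begin{cases}s^{-2}&\text{(H)},\\ s^{-2/5}&\text{(R)}.\end{cases}\tag{16}$$
For $\lambda=\infty$, the first inequality in (10), with (11) and Steps 4 and 5, also gives
$$\Big\|\frac1n\sum_j\mathbf 1_I(U_j)\widehat g(U_j)-\int_I\mu\Big\|\lesssim\sqrt{\ell/n}.\tag{17}$$

## B Proof of Lemma 1

Outside a countable set, $a=\int\mathbf 1_{[z,u+2h]}\,da(z)$. The signed measure $da$ has bounded total mass and is supported on $[u-2h,u+2h]$. Apply (4) with $\ell=4h$ and use Minkowski's inequality:
$$\Big\|\frac1{nh^{\nu+1}}\sum_ja(U_j)\widehat g(U_j)-T_0\Big\|\lesssim\varepsilon\tau+\rho .$$
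For a constant $M\ge1$, let $E_M(U_j)$ be the right side of (6) with $M$ in place of $M_n$. Then $\int E_M\lesssim M^2\sqrt{h/n}$. By (16),
$$\mathbb E\sum_jE_M(U_j)\|\widehat g(U_j)\|_{\mathbb U}\lesssim M^2\varepsilon\sqrt{nh}.$$
Divide by $nh^{\nu+1}$. Markov's inequality and the tightness of $M_n$ give the bound on $R$.

Under (H), the definition of $\Phi$ and (9) give
$$\int\Phi(z,v)\,dv=1,\qquad0\le\Phi(z,v)\lesssim se^{-s|z-v|/2}.$$
So $\Phi a$ is bounded, $\int|\Phi a|\lesssim h$, and $\Phi a$ decays exponentially at scale $1/s$ outside $[u-2h,u+2h]$. In particular $\kappa_n\le C$. Bounded variation gives $\int|a(z+d)-a(z)|dz\lesssim|d|$, and hence
$$\int a\,\Phi a=\int a^2+\iint a(z)\Phi(z,v)\{a(v)-a(z)\}\,dv\,dz=\int a^2+O(1/s).$$
Since $\int a^2\sim hV$, Cauchy–Schwarz yields $\kappa_n\ge1-O(1/(sh))$.

Under either (H) or (R), the sum $\sum_j(\Phi a)^2(U_j)\sigma^2(U_j)$ has mean $nh\{\kappa_n\sigma^2(u)V+o(1)\}$ and variance $O(nh)$. This proves the formula for $\operatorname{Var}[T_0|\mathbb U]$. Given $\mathbb U$, the Lyapunov ratio of $T_0$ is $O_p((nh)^{-\delta/2})$, which proves the normal limit. $\square$

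If $\lambda=\infty$, using (17) in place of (4) in the first paragraph gives
$$\Big\|\sum_jb_j\widehat g(U_j)-h^{-\nu-1}\int a\mu\Big\|_{\mathbb U}=O_p(\tau).\tag{18}$$

## C Proof of Theorem 1

Index the weights by rank. Then (2) equals $\sum_jb_j\widehat r(x_j)$, where $b_{i\pm l}=\pm\Delta_{il}/q_i$ for $1\le l\le k$ and the other weights vanish.

The interval $[u-2h,u+2h]$ contains $4k+O_p(\sqrt k)$ design points, which are uniform given their number. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives
$$\max_{|l|\le k}|x_{i+l}-u-l/n|=O_p(\sqrt k/n).\tag{19}$$
It follows that $q_i=\frac43nh^3\{1+O_p(k^{-1/2})\}$ and, uniformly in $|l|\le k$,
$$nh^2b_{i+l}=\frac{3(x_{i+l}-u)}{2h}+O_p(k^{-1/2}).$$
The end points $x_{i\pm k}$ lie within $O_p(\sqrt{h/n})$ of $u\pm h$. Thus (6) holds with $A_n(t)=\frac32t\,\mathbf 1\{|t|\le1\}$ and $V=3/2$.

Lemma 1 now describes $\widehat Y_i^{(1)}-\sum_jb_jr(x_j)$. Its conditional mean is $O_p(\varepsilon\tau+\rho)$, and its conditional standard deviation differs from that of $T_0$ by the same order. This proves (c) and the variance bound in (a).

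It remains to expand $\sum_jb_jr(x_j)$. Put $y_l=x_{i+l}-x_i$, $y_l'=x_i-x_{i-l}$ and $\omega_l=\Delta_{il}^2/q_i$. By (19), $\sum_l\omega_l\,l/n=\{\frac34+o_p(1)\}h$ and $\sum_l\omega_l(l/n)^2=\{\frac35+o_p(1)\}h^2$. Taylor's theorem gives
$$\Big|\sum_jb_jr(x_j)-r^{(1)}(x_i)\Big|\le\tfrac12\sup|r^{(2)}|\sum_l\omega_l\max(y_l,y_l'),$$
which proves (a). With three continuous derivatives,
$$\sum_jb_jr(x_j)-r^{(1)}(x_i)=\frac{r^{(2)}(x_i)}2\sum_l\omega_l(y_l-y'_l)+\frac{r^{(3)}(u)+o_p(1)}6\sum_l\omega_l(y_l^2-y_ly_l'+y_l'^2).\tag{20}$$
The first term is $O_p(\sqrt k/n)=O_p(h^2\tau)$, which is $O_p(\varepsilon\tau)$. The second is $\{r^{(3)}(u)+o_p(1)\}h^2/10$. This proves (b). $\square$

## D Proof of Proposition 2

In both cases $r$ is linear, so $\sum_jb_jr(x_j)=r^{(1)}$. By (18), the bias equals $h^{-2}\int a\mu+O_p(\tau)$, where $a(v)=\frac{3(v-u)}{2h}\mathbf 1\{|v-u|\le h\}$.

**(a)** Give each estimation point its own leaf. Cut the gap containing $u$ at $u$. Assign each gap to the right of $u$ to its right endpoint, and each gap to the left of $u$ to its left endpoint. The two outer gaps go to their only neighboring point.

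Except on an event of exponentially small probability, $\mathbb E[g(v)|X]$ is then the signed distance from $v$ to the next estimation point in the direction away from $u$. So $\mu(v)=\operatorname{sign}(v-u)\{1+o(1)\}/s$, uniformly for $0<|v-u|\le h$. The claim follows from $\int|a|=3h/2$.

**(b)** For odd $t$ with $|t/s-u|\le h/2$, put ranks $t$ and $t+1$ in one leaf if $Y_{[t]}<Y_{[t+1]}$. All other leaves contain one point.

Let $\bar X_t=(X_t+X_{t+1})/2$ and $c_t=\int_{\bar X_{t-1}}^{\bar X_t}a$. With no merged pairs, $\int ag$ would have mean zero. Merging a pair adds $(c_t-c_{t+1})(Y_{[t+1]}-Y_{[t]})/2$. The responses are independent of $X$, and $\mathbb E(Y_{[t+1]}-Y_{[t]})_+=\pi^{-1/2}$. Summing over the eligible $t$,
$$\int a\mu=\frac1{2\sqrt\pi}\sum_t\mathbb E(c_t-c_{t+1}).$$
All the points involved lie in $(u-h,u+h)$, except with probability $O(e^{-csh^2})$, which is smaller than any power of $1/s$. When they do,
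$$c_t=\frac3{4h}\{(\bar X_t-u)^2-(\bar X_{t-1}-u)^2\}.$$
For $t\le t'$ we have $\mathbb EX_tX_{t'}=t(t'+1)/\{(s+1)(s+2)\}$. So $\mathbb E(\bar X_t-u)^2$ is a quadratic in $t$ with leading coefficient $1/\{(s+1)(s+2)\}$. Hence $\mathbb E(c_t-c_{t+1})=-\{3+o(1)\}/(2hs^2)$ uniformly in $t$. There are $\{1+o(1)\}sh/2$ eligible values of $t$, and the claim follows. $\square$

## E Proof of Theorem 2

Write $\gamma=k/n$, $\mathcal L=\log n$ and $\theta=\mathcal L/\sqrt k$. Since $\rho=O(\tau)$, we have $s\gtrsim\sqrt{nh}\gtrsim\sqrt k$. Hence $s\gamma\to\infty$ and $sh\to\infty$.

The estimator equals $\sum_iW(x_i)\widehat Y_i^{(1)}$, where
$$W(v)=\frac1{nh}\boldsymbol\epsilon_1^\top\mathbf S_n^{-1}(\mathbf zK)\Big(\frac{v-u}h\Big),\qquad\mathbf S_n=\frac1{nh}\sum_j(\mathbf z\mathbf z^\top K)\Big(\frac{U_j-u}h\Big)=\mathbf S+O_p((nh)^{-1/2}).\tag{21}$$
For $j>j'$, the difference $x_j-x_{j'}$ has the law of $x_{j-j'}$. Bernstein's inequality for binomial variables and a union bound show that, with probability tending to one,
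$$|x_j-x_{j'}-(j-j')/n|\le C\mathcal L\sqrt{|j-j'|}/n\qquad\text{for all }j,j'.\tag{22}$$
We work on the event that (22) holds and $\mathbf S_n^{-1}$ is bounded. There $|W|\lesssim1/(nh)$, $|W'|\lesssim1/(nh^2)$, and $W'$ is Lipschitz with constant $C/(nh^3)$.

**Signal.** By (22), expansion (20) holds uniformly over $i$ with $W(x_i)\ne0$. The quotient (2), applied to $r$, is therefore
$$r^{(1)}(x_i)+\{r^{(3)}(u)+o(1)\}\gamma^2/10+O(\mathcal L\sqrt k/n).$$
The last term is $O(\mathcal Lh^2\tau)=o(\tau)$. The weights $W(x_i)$ reproduce polynomials of degree $p$, and $\sum_i|W(x_i)|=O_p(1)$. Their moment of order $p+1$ about $u$ is $h^{p+1}\{\int t^{p+1}K_0^*+o_p(1)\}$. A Taylor expansion of $r^{(1)}$ gives the two leading terms of the bias.

**Effective weights.** The rest of the estimator is $\sum_jb_j\widehat g(x_j)$. We compare
$$b_j=\sum_{0<|l|\le k}W(x_{j-l})\frac{x_j-x_{j-2l}}{q_{j-l}}\qquad\text{with}\qquad b_j^\circ=\sum_{0<|l|\le k}W(x_j-l/n)\frac{2l/n}{q^\circ},$$
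where $q^\circ=\sum_{l=1}^k(2l/n)^2\asymp k\gamma^2$. Both vanish unless $|x_j-u|<2h$.

Pairing $l$ with $-l$ gives $b_j^\circ=-\int W'(x_j+y)\phi(y)\,dy$, where $\phi=\sum_{l=1}^k\frac{2l}{nq^\circ}\mathbf 1_{[-l/n,l/n]}$ is a probability density on $[-\gamma,\gamma]$. By (21), the weights $b_j^\circ$ have profile
$$A_n(t)=-\int K_0^{*\prime}(t+y/h)\,\phi(y)\,dy,$$
and $A_n\to-K_0^{*\prime}$ uniformly. By Lemma 1, it suffices to show that $d_j=b_j-b_j^\circ$ satisfies
$$\Big\|\sum_jd_j\widehat g(x_j)\Big\|_{\mathbb U}=o_p(\tau).\tag{23}$$

**Regularity of $d_j$.** For sequences indexed by the $j$ with $|x_j-u|\le3h$, define the submultiplicative norm
$$\|f\|_*=\max_j|f_j|+\max_{j\ne j'}|f_j-f_{j'}|\sqrt{k/|j-j'|}.$$
Up to a constant factor, only pairs with $|j-j'|\le k$ need to be checked. For those pairs, $|x_j-x_{j'}|\lesssim\gamma\sqrt{|j-j'|/k}$. Uniformly in $|l|\le k$, we claim that
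$$\Big\|x_j-x_{j-2l}-\frac{2l}n\Big\|_*\lesssim\gamma\theta,\qquad\Big\|\frac{q^\circ}{q_{j-l}}-1\Big\|_*\lesssim\theta,\qquad\|W(x_{j-l})-W(x_j-l/n)\|_*\lesssim\frac\theta{nh}.$$
The first bound follows from (22), as does the same bound for any other shifts of size at most $2k$. It implies $\|q_{j-l}-q^\circ\|_*\lesssim k\gamma^2\theta$, and a geometric series gives the second. In the third, the difference equals $x_{j-l}-x_j+l/n$ times an average of $W'$. That average has $\|\cdot\|_*$ norm at most $C/(nh^2)$, and $\gamma\le h$.

Also $\|W(x_j-l/n)\|_*\lesssim1/(nh)$. Replace the three factors in each summand of $b_j$ one at a time, and sum over $l$. This gives
$$\|d\|_*\lesssim k\cdot\theta\cdot\frac1{nh}\cdot\frac{\gamma}{k\gamma^2}=\frac{\mathcal L}{hk^{3/2}}.$$

**Dyadic decomposition.** We use successive refinement, as in the construction of the integral of Young (1936). Cover $[u-2h,u+2h]$ by $O(h/\gamma)$ disjoint intervals of length $\gamma$. Bisect repeatedly until the length lies in $[1/s,2/s)$. There are $O(\mathcal L)$ levels.

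For each interval $I$ that contains a design point, let $d_I$ be the value of $d_j$ at its first design point. Let $I^+$ be the parent of $I$, with $d_{I^+}=0$ at the top level. Let $I(j)$ be the smallest interval containing $x_j$. Then
$$\sum_jd_j\widehat g(x_j)=\sum_I(d_I-d_{I^+})\sum_{x_j\in I}\widehat g(x_j)+\sum_j(d_j-d_{I(j)})\widehat g(x_j).$$
By (22), an interval of length $\ell\ge1/s$ contains at most $C\mathcal L^2n\ell$ design points. So each coefficient at the level with length $\ell$ is at most $C\|d\|_*\mathcal L\sqrt{\ell/\gamma}$. The same holds, with $\ell\asymp1/s$, for the coefficients in the last sum.

By Proposition 1, $\|\sum_{x_j\in I}\widehat g(x_j)\|\lesssim\Psi(\ell)$, where
$$\Psi(\ell)=\sqrt{n\ell}+n\ell/s\ \text{ under (H)},\qquad\Psi(\ell)=n\sqrt{\ell/s}\ \text{ under (R)}.$$
For a smallest interval, (16) gives $\mathbb E\sum_{x_j\in I}\|\widehat g(x_j)\|_{\mathbb U}\lesssim\Psi(1/s)$. Each level has $O(h/\ell)$ intervals, which are nonrandom, and the coefficients are functions of $\mathbb U$. By the triangle inequality and Markov's inequality, the left side of (23) is
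$$O_p\Big(\frac{\mathcal L^3}{k^{3/2}}\max_{1/s\le\ell\le\gamma}\frac{\Psi(\ell)}{\sqrt{\ell\gamma}}\Big).$$

Under (R), the ratio of this bound to $\tau$ is $\mathcal L^3n^2h^{3/2}/(k^2\sqrt s)$, which tends to zero by (8). Under (H), the ratio is
$$\mathcal L^3h^{3/2}\Big(\frac{n^{3/2}}{k^2}+\frac{n^{3/2}}{k^{3/2}s}\Big)\lesssim\mathcal L^3h^{3/2}\to0,$$
because $s\gtrsim\sqrt k$ and $k\ge n^{3/4}$. This proves (23) and the theorem. $\square$

## F Proof of Theorem 3

We have $\widetilde r^{(\nu)}(u)=\sum_jb_j\widehat r(U_j)$ with
$$b_j=\frac{\nu!}{nh^{\nu+1}}\boldsymbol\epsilon_{\nu+1}^\top\mathbf S_n^{-1}(\mathbf zK)\Big(\frac{U_j-u}h\Big).$$
By the expansion of $\mathbf S_n$ in (21), these weights have profile $\nu!K_\nu^*$, and $\sum_j|b_j|=O_p(h^{-\nu})$. They return the exact $\nu$th derivative at $u$ of every polynomial of degree at most $p$.

On $[u-h,u+h]$, the function $r$ is within $Ch^\alpha$ of its Taylor polynomial of degree $\lceil\alpha\rceil-1\le p$. Hence $\sum_jb_jr(U_j)-r^{(\nu)}(u)=O_p(h^{\alpha-\nu})$. Applying Lemma 1 to $\sum_jb_j\widehat g(U_j)$ gives both the rate and the normal limit. $\square$
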